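\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\XXX}{\mathbf{X}}
\newcommand{\KKK}{\mathbf{K}}
\newcommand{\CC}{\mathbf{c}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\RRR}{\mathcal{R}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A direct proof of Vovk's regret bound\\
  for convex loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk proved in 2005 that a decision maker
  who faces binary observations and a convex loss function
  can compete with all decision rules
  whose exposure lies in a given reproducing kernel Hilbert space:
  the regret after $N$ rounds is at most an explicit constant
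  times $\sqrt{N}$ times one plus the norm of the exposure.
  His proof goes through defensive forecasting on the lexicographic square.
  We prove the theorem directly,
  with the same assumptions and the same constant,
  by showing that it is enough to play greedily against the desired bound.
  The analysis of a round takes one supporting line,
  one average of two decision rules,
  and the Cauchy--Schwarz inequality.
  It needs no forecasting algorithm, no continuous choice of optimal decisions,
  and no intermediate value or fixed point theorem,
  and it treats bounded and unbounded loss functions together.
\end{abstract}

\section{Introduction}

A decision maker sees a datum $x_n$, takes a decision $\gamma_n$,
and then pays $\lambda(y_n,\gamma_n)$,
where the observation $y_n\in\{0,1\}$ may be chosen by an adversary.
His regret to a decision rule is the amount by which his total loss
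exceeds that of the rule.
The main theorem of \cite{vovk:2005} bounds the regret
simultaneously at all times and for all rules in an infinite-dimensional class.
The strategy is deterministic,
the loss function may be unbounded,
and the bound is linear in the norm of the rule, with no logarithmic factors.

The proof in \cite{vovk:2005} first produces probability forecasts
with good calibration and resolution,
and then responds optimally to them.
Each forecast is found from an equation that involves the optimal response,
and so the response has to depend continuously on the forecast.
To arrange this, the interval of probabilities is replaced
by the lexicographically ordered square,
on which a special choice function is constructed.
Unbounded losses require three more versions of the square
and of the forecasting algorithm.

Later treatments simplify or extend this method under different assumptions.
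Compact observation and decision spaces are covered in \cite{vovk:2006},
where the forecasts come from Ky Fan's minimax theorem.
Dwork et al.\ \cite{dwork/etal:2024} dispense with continuity by randomizing.
The simplest account we know is that of Perdomo and Recht
(\cite{perdomo/recht:2025}, \S\S5--6);
it assumes a bounded loss and a continuous response,
and its constants are larger.
Outside defensive forecasting,
there is a short analysis of the conic Blackwell algorithm on bounded domains
(\cite{grand-clement/etal:2026}, \S5).
It also gives a bound linear in the norm,
but with squared gradients in place of the variances in (\ref{eq:constant}) below;
for the log loss these gradients are not uniformly bounded.
For the theorem as a whole we know of no earlier proof other than the original one.

In this paper we do not construct forecasts.
The decision maker computes the total loss that the desired bound would allow him
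after each of the two possible observations,
and takes the decision that leaves the largest margin in the worse case.
We show that the margin never decreases.

This way of playing is the last-step minimax principle
of Forster \cite{forster:1999} and Takimoto and Warmuth \cite{takimoto/warmuth:2000}.
Deriving a decision from two values of a potential goes back to Cover \cite{cover:1965}
and is developed in the theory of relaxations
\cite{rakhlin/etal:2012,foster/etal:2015};
the shift along the diagonal that we use
is familiar from the Aggregating Algorithm \cite{vovk:2001}.
We also append a coordinate equal to $1$ to each rule,
which is the conic lifting of
\cite{blackwell:1954,gordon:2006,abernethy/etal:2011}
(see \cite{grand-clement/etal:2026}, \S4, for its history).
From \cite{vovk:2005} we take the vector (\ref{eq:xi}),
which up to a sign is the increment controlled by Vovk's forecasts,
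and the idea of the short argument that the constant is finite.
Our contribution is the proof that the bound itself can serve as the potential.
No result of these papers is used in the proof.

The theorem is stated in \S\ref{sec:main} and illustrated in \S\ref{sec:examples}.
After an informal outline (\S\ref{sec:idea}) and an elementary inequality (\S\ref{sec:lemma}),
we prove it in \S\ref{sec:proof}.
The resulting algorithm is written out in \S\ref{sec:algorithm},
and \S\ref{sec:discussion} raises two questions.

\section{Main result}
\label{sec:main}

We keep the setting and notation of \cite{vovk:2005}.
There are non-empty sets $\XXX$ of data and $\Gamma$ of decisions,
and a loss function $\lambda:\{0,1\}\times\Gamma\to\bbbr$.
The order of play is:
\begin{tabbing}
  \qquad\=\qquad\=\kill
  \>FOR $n=1,2,\dots$:\\
  \>\>Reality reveals a datum $x_n\in\XXX$.\\
  \>\>Decision Maker chooses $\gamma_n\in\Gamma$.\\
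  \>\>Reality reveals an observation $y_n\in\{0,1\}$.\\
  \>END FOR.
\end{tabbing}

\subsection*{Games}

The \emph{superdecision set} of the game $(\Gamma,\lambda)$ is
\[
  \Sigma
  :=
  \bigl\{
    (z_0,z_1)\in\bbbr^2
    \mid
    z_0\ge\lambda(0,\gamma)\text{ and }z_1\ge\lambda(1,\gamma)
    \text{ for some }\gamma\in\Gamma
  \bigr\}.
\]
Put $C_y:=\inf_{\gamma}\lambda(y,\gamma)$ for $y=0,1$.
When both numbers are finite, the \emph{tails} of the game are
\begin{align*}
  f(t)&:=\inf\{z_1\mid(t,z_1)\in\Sigma\}-C_1, \qquad t\ge C_0,\\
  g(t)&:=\inf\{z_0\mid(z_0,t)\in\Sigma\}-C_0, \qquad t\ge C_1.
\end{align*}
They are non-increasing, finite except possibly at the left end-point,
and convex if $\Sigma$ is convex.

The \emph{exposure} of a decision is
$\Exp_{\lambda}(\gamma):=\lambda(1,\gamma)-\lambda(0,\gamma)$,
and that of a \emph{decision rule} $D:\XXX\to\Gamma$ is the function
$\Exp_{\lambda,D}(x):=\Exp_{\lambda}(D(x))$.
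We write $\Gamma_p$ for the set of decisions minimizing
$(1-p)\lambda(0,\gamma)+p\lambda(1,\gamma)$.

\subsection*{The theorem}

Let $\FFF$ be a reproducing kernel Hilbert space (RKHS) on $\XXX$.
Thus $\FFF$ is a Hilbert space of real functions on $\XXX$,
and for each $x$ there is $\KKK_x\in\FFF$
with $F(x)=\langle\KKK_x,F\rangle_{\FFF}$ for all $F\in\FFF$.
Set $\CC_{\FFF}:=\sup_x\|\KKK_x\|_{\FFF}$
and define $\CC_{\lambda,\FFF}\in[0,\infty]$ by
\begin{equation}\label{eq:constant}
  \CC_{\lambda,\FFF}^2
  :=
  \sup_{p\in(0,1)}\,
  \sup_{\gamma\in\Gamma_p}
  p(1-p)
  \left(
    \Exp_{\lambda}^2(\gamma)+\CC_{\FFF}^2
  \right).
\end{equation}

\begin{theorem}\label{thm:main}
  Suppose that $C_0$, $C_1$, and $\CC_{\FFF}$ are finite,
  that $\Sigma$ is closed and convex,
  and that the right derivatives of the tails satisfy
  \begin{equation}\label{eq:tails}
    f'_+(t)=O(t^{-2}),
    \quad
    g'_+(t)=O(t^{-2})
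    \qquad
    (t\to\infty).
  \end{equation}
  Then $\CC_{\lambda,\FFF}$ is finite,
  and Decision Maker has a deterministic strategy such that
  \begin{equation}\label{eq:goal}
    \sum_{n=1}^N\lambda(y_n,\gamma_n)
    \le
    \sum_{n=1}^N\lambda(y_n,D(x_n))
    +
    \CC_{\lambda,\FFF}
    \sqrt{\left\|\Exp_{\lambda,D}\right\|_{\FFF}^2+1}\,
    \sqrt{N}
  \end{equation}
  for every play of Reality, every $N\ge1$,
  and every decision rule $D$ with $\Exp_{\lambda,D}\in\FFF$.
\end{theorem}

\begin{remark}
  Theorem 1 of \cite{vovk:2005} has the factor $\|\Exp_{\lambda,D}\|_{\FFF}+1$
  and follows since $\sqrt{a^2+1}\le a+1$ for $a\ge0$.
  We use the smaller factor because it is a Hilbert norm.
  It can also be extracted from the original proof.
\end{remark}

\section{Examples}
\label{sec:examples}

We recall the three games of \cite{vovk:2005}, \S3,
which show what a proof has to cope with.

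In the \emph{square loss game}, $\lambda(y,\gamma)=(y-\gamma)^2$ on $\Gamma=[0,1]$.
The loss is bounded and $\Gamma_p=\{p\}$.
The constant $\CC_{\lambda,\FFF}$ is $\CC_{\FFF}/2$ if $\CC_{\FFF}\ge1$
and $(1+\CC_{\FFF}^2)/4$ otherwise.

In the \emph{absolute loss game}, $\lambda(y,\gamma)=|y-\gamma|$ on $\Gamma=[0,1]$,
and the constant is $\frac12\sqrt{1+\CC_{\FFF}^2}$.
The optimal decision jumps from $0$ to $1$ at $p=1/2$,
so no optimal response is continuous in $p$.

In the \emph{log loss game},
$\lambda(1,\gamma)=-\ln\gamma$ and $\lambda(0,\gamma)=-\ln(1-\gamma)$
on $\Gamma=(0,1)$.
Again $\Gamma_p=\{p\}$, but the exposure $\ln\frac{1-p}{p}$ is unbounded.
Without the factor $p(1-p)$ the supremum in (\ref{eq:constant}) would be infinite.

\section{Idea of the proof of Theorem \ref{thm:main}}
\label{sec:idea}

Let $V_N$ be the infimum over rules of the right-hand side of (\ref{eq:goal});
this is Decision Maker's budget for the first $N$ rounds.
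Once he has seen $x_n$,
he knows the two values $V_n(0)$ and $V_n(1)$ that the next budget can take.
He can pay for round $n$ out of the increase in the budget if
\[
  \bigl(V_n(0)-V_{n-1},\,V_n(1)-V_{n-1}\bigr)\in\Sigma.
\]

If this fails, then some point $s$ on the boundary of $\Sigma$
is too expensive under both observations.
So there are two rules, one for each observation, that make the next budget too small.
We average them and obtain a rule
whose penalized loss over the first $n-1$ rounds is less than $V_{n-1}$,
which is impossible.

The important choice is that of the weights.
A supporting line to $\Sigma$ at $s$ assigns probabilities to the two observations,
and we weight each rule by the probability of its observation
\emph{divided by its norm}.
The norms then cancel, and we are left with the following fact about unit vectors.

\section{An inequality for unit vectors}
\label{sec:lemma}

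\begin{lemma}\label{lem:unit}
  Let $\xi$ and $h$ be random vectors in a real Hilbert space,
  defined on the same finite probability space, and let $c\ge0$ and $n\ge1$.
  If $\Expect\xi=0$, $\Expect\|\xi\|^2\le c^2$, and $\|h\|=1$, then
  \[
    \Expect\langle\xi,h\rangle+c\sqrt{n}
    \ge
    c\sqrt{n-1}\,\|\Expect h\|.
  \]
\end{lemma}
\begin{proof}
  Let $m$ be a vector of length $c\sqrt{n-1}$ in the direction of $\Expect h$
  (in any direction if $\Expect h=0$).
  By the Cauchy--Schwarz inequality,
  \begin{align*}
    c\sqrt{n-1}\,\|\Expect h\|-\Expect\langle\xi,h\rangle
    &=
    \Expect\langle m-\xi,h\rangle
    \le
    \sqrt{\Expect\|m-\xi\|^2}\\
    &=
    \sqrt{\|m\|^2+\Expect\|\xi\|^2}
    \le
    c\sqrt{n}.
    \qedhere
  \end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Write $c:=\CC_{\lambda,\FFF}$.
We first prove (\ref{eq:goal}) assuming $c<\infty$,
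and check this assumption in Part II.

\subsection*{The budget and the strategy}

So that rules can be averaged, we let them take values in $\Sigma$.
Let $\RRR$ be the set of maps $R=(R_0,R_1):\XXX\to\Sigma$ with $R_1-R_0\in\FFF$.
It is convex, and it contains the constant map $(t,t)$ for large $t$.
The quantities
\[
  L_n(R):=\sum_{i=1}^n R_{y_i}(x_i),
  \qquad
  v(R):=(1,R_1-R_0)\in\bbbr\oplus\FFF
\]
are affine in $R$;
here $\bbbr\oplus\FFF$ is the Hilbert direct sum.
Define
\begin{equation}\label{eq:budget}
  V_n
  :=
  \inf_{R\in\RRR}
  \bigl(
    L_n(R)+c\sqrt{n}\,\|v(R)\|
  \bigr).
\end{equation}
Then $V_0=0$, and $V_n$ is finite since $L_n\ge n\min(C_0,C_1)$.
For $D$ as in the theorem,
the map $R_y(x):=\lambda(y,D(x))$ belongs to $\RRR$,
so $V_N$ is at most the right-hand side of (\ref{eq:goal}).
It is therefore enough to ensure, in every round,
\begin{equation}\label{eq:step}
  \lambda(y_n,\gamma_n)\le V_n-V_{n-1}.
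\end{equation}

Let $V_n(y)$ be the value of (\ref{eq:budget}) when $y_n=y$.
Let $\tau$ be the largest number for which
\[
  s=(s_0,s_1):=\bigl(V_n(0)-\tau,\,V_n(1)-\tau\bigr)
\]
lies in $\Sigma$.
It exists because the set of such numbers
is non-empty, closed, and bounded above by $V_n(0)-C_0$.
Decision Maker chooses any $\gamma_n$
with $\lambda(0,\gamma_n)\le s_0$ and $\lambda(1,\gamma_n)\le s_1$.
His loss is at most $V_n-\tau$,
so (\ref{eq:step}) will follow from $\tau\ge V_{n-1}$.

\subsection*{Proof: Part I}

By the maximality of $\tau$, the point $s$ is on the boundary of the convex set $\Sigma$,
which therefore has a supporting line at $s$.
As $\Sigma$ is closed under increasing either coordinate,
the inward normal has non-negative components,
and we scale it to be $(\pi_0,\pi_1)=(1-p,p)$ with $p\in[0,1]$:
\begin{equation}\label{eq:support}
  (1-p)(z_0-s_0)+p(z_1-s_1)\ge0
  \qquad
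  \text{for all }z\in\Sigma.
\end{equation}
Let $\Expect$ denote averaging over $y\in\{0,1\}$ with probabilities $\pi_y$.
Put $e:=s_1-s_0$ and
\begin{equation}\label{eq:xi}
  \xi_y:=(y-p)\,(-e,\KKK_{x_n})\in\bbbr\oplus\FFF.
\end{equation}
Then $\Expect\xi=0$ and
\[
  \Expect\|\xi\|^2
  =
  p(1-p)\left(e^2+\|\KKK_{x_n}\|_{\FFF}^2\right)
  \le
  c^2.
\]
The last inequality is trivial for $p\in\{0,1\}$.
For $0<p<1$, applying (\ref{eq:support})
to $z=(\lambda(0,\gamma_n),\lambda(1,\gamma_n))\le s$ gives $z=s$.
Hence $e=\Exp_{\lambda}(\gamma_n)$ and, by (\ref{eq:support}) again, $\gamma_n\in\Gamma_p$,
so the inequality follows from (\ref{eq:constant}).

For either $y$, the left-hand side of (\ref{eq:support})
equals $z_y-s_y-(y-p)(z_1-z_0-e)$.
Taking $z=R(x_n)$ and using the reproducing property, we get
\begin{equation}\label{eq:linear}
  R_y(x_n)-s_y\ge\langle\xi_y,v(R)\rangle
  \qquad
  \text{for all }R\in\RRR,\ y\in\{0,1\}.
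\end{equation}

Now suppose that $\tau<V_{n-1}$.
Since $\tau=V_n(y)-s_y$, for each $y$ there is $R^y\in\RRR$ such that
\[
  V_{n-1}
  >
  L_{n-1}(R^y)+R^y_y(x_n)-s_y+c\sqrt{n}\,\|v(R^y)\|.
\]
Write $v(R^y)=r_yh_y$, where $r_y\ge1$ and $\|h_y\|=1$.
By (\ref{eq:linear}),
\begin{equation}\label{eq:two}
  V_{n-1}
  >
  L_{n-1}(R^y)+r_y\bigl(\langle\xi_y,h_y\rangle+c\sqrt{n}\bigr),
  \qquad
  y=0,1.
\end{equation}
Take the weights $w_y:=r\pi_y/r_y$, with $r>0$ chosen so that $w_0+w_1=1$,
and set $R:=w_0R^0+w_1R^1\in\RRR$.
Then $v(R)=w_0r_0h_0+w_1r_1h_1=r\Expect h$.
Averaging (\ref{eq:two}) with these weights and applying Lemma \ref{lem:unit} gives
\begin{align*}
  V_{n-1}
  &>
  L_{n-1}(R)+r\bigl(\Expect\langle\xi,h\rangle+c\sqrt{n}\bigr)\\
  &\ge
  L_{n-1}(R)+c\sqrt{n-1}\,\|v(R)\|
  \ge
  V_{n-1}.
\end{align*}
This contradiction proves (\ref{eq:step}), and hence (\ref{eq:goal}).

\subsection*{Proof: Part II}

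We now deduce $c<\infty$ from (\ref{eq:tails}).
Let $p\in(0,1)$, $\gamma\in\Gamma_p$,
and $(a,b):=(\lambda(0,\gamma),\lambda(1,\gamma))$.
The expression under the suprema in (\ref{eq:constant}) is at most
\[
  2(1-p)a^2+2pb^2+\CC_{\FFF}^2/4,
\]
so by symmetry it suffices to bound $(1-p)a^2$ uniformly in $p$ and $\gamma$.

Fix $T>|C_0|$ and $M$ such that $|f'_+(t)|\le Mt^{-2}$ for $t\ge T$.
If $a\le2T$, then $a^2\le4T^2$, because $a\ge C_0$.
Suppose $a>2T$.
The point $(a,b)$ minimizes $(1-p)z_0+pz_1$ over $\Sigma$,
and $b\ge f(a)+C_1$.
Comparing it with the point $(a/2,f(a/2)+C_1)$ of the closed set $\Sigma$
and using the convexity of $f$, we obtain
\[
  (1-p)\frac{a}{2}
  \le
  p\bigl(f(a/2)-f(a)\bigr)
  \le
  \frac{a}{2}\,\bigl|f'_+(a/2)\bigr|
  \le
  \frac{2M}{a}.
\]
Thus $(1-p)a^2\le4M$, and the theorem is proved.
\qed

\section{The algorithm}
\label{sec:algorithm}

The number $p$ was needed only in the analysis.
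The strategy itself can be restated as follows.
\begin{tabbing}
  \qquad\=\qquad\=\kill
  \>FOR $n=1,2,\dots$:\\
  \>\>Receive $x_n$ and find $V_n(0)$ and $V_n(1)$ from (\ref{eq:budget}).\\
  \>\>Play any $\gamma_n$ minimizing
    $\max_{y\in\{0,1\}}\bigl(\lambda(y,\gamma)-V_n(y)\bigr)$ over $\gamma\in\Gamma$.\\
  \>\>Receive $y_n$.\\
  \>END FOR.
\end{tabbing}
The minimum is $-\tau$,
and the set of minimizers depends only on $e_n:=V_n(1)-V_n(0)$.
In the square and absolute loss games,
$\gamma_n$ is the point of $[0,1]$ nearest to $(1-e_n)/2$.
In the log loss game, $\gamma_n=1/(1+\exp e_n)$;
this is a penalized form of sequentially normalized maximum likelihood
(cf.\ \cite{roos/rissanen:2008,mourtada/gaiffas:2022}).

The infimum in (\ref{eq:budget}) is a finite-dimensional problem.
In terms of the convex function $\phi(u):=\min\{a\mid(a,a+u)\in\Sigma\}$,
\[
  V_n
  =
  \inf_{F\in\FFF}
  \left(
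    \sum_{i=1}^n\bigl(\phi(F(x_i))+y_iF(x_i)\bigr)
    +
    c\sqrt{n}\sqrt{1+\|F\|_{\FFF}^2}
  \right).
\]
Projecting $F$ onto the span of $\KKK_{x_1},\dots,\KKK_{x_n}$
preserves the values $F(x_i)$ and does not increase the norm.
So round $n$ requires two convex minimizations in at most $n$ variables.

\section{Directions of further research}
\label{sec:discussion}

\subsection*{Non-binary observations}

Lemma \ref{lem:unit} and the averaging step work for any finite number of observations.
For $y\in\{0,\dots,k\}$, losses bounded below,
and a closed convex $\Sigma\subseteq\bbbr^{k+1}$,
use $v(R):=(1,R_1-R_0,\dots,R_k-R_0)\in\bbbr\oplus\FFF^k$.
A supporting hyperplane at $s$ gives a probability vector $\pi$,
and (\ref{eq:linear}) holds with
\[
  \xi_y
  :=
  \Bigl(
    \textstyle\sum_{j=0}^k\pi_js_j-s_y,\;
    \bigl((\mathbf{1}_{y=j}-\pi_j)\KKK_{x_n}\bigr)_{j=1}^k
  \Bigr).
\]
Part I then bounds the regret to $R$ by $c\sqrt{N}\,\|v(R)\|$
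for any finite $c\ge0$ such that
\[
  c^2
  \ge
  \Var_{y\sim\pi}\lambda(y,\gamma)
  +
  \CC_{\FFF}^2\sum_{j=1}^k\pi_j(1-\pi_j)
\]
for all $\pi$ and all $\gamma$ minimizing the expected loss under $\pi$.
It would be useful to have a condition as convenient as (\ref{eq:tails})
for the existence of such a $c$ when the loss is unbounded.

\subsection*{Efficiency}

The algorithm of \cite{vovk:2005} solves one scalar equation per round,
which is in general cheaper than our two minimizations.
Consecutive problems (\ref{eq:budget}) differ only in one term
and in the weight of the penalty,
and we do not know how cheaply their solutions can be updated.

\end{document}
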